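# Generalized Schrödinger Bridge FBSDEs without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mean-Field Game (MFG) whose population must reach a prescribed distribution can be approached through two systems of Forward-Backward Stochastic Differential Equations (FBSDEs), introduced by Liu, Chen, So and Theodorou. Their derivation presupposes a classical solution and Lipschitz coefficients, which excludes the obstacles and opinion dynamics on which the method is used. We remove both hypotheses. Under a growth condition, we construct a solution of both systems on $\mathbb R^d$, over any horizon, for mean-field drifts and costs that are only measurable in the state. The cost may contain the logarithm of the density, and no monotonicity or potential structure is needed. Among endpoint distributions with finite second moment, finite entropy is necessary and sufficient. We also prove a converse: a single scalar residual characterizes the solutions. For monotone games, it bounds the KL error with constant one in every dimension.

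## 1 Introduction

When a concert ends, the audience heads for the exits. Each person avoids the crush and walks around the barriers. A barrier does not repel anyone gradually, since it is a jump in the cost of being somewhere. Opinions behave similarly when a small change of view puts a voter in the opposite camp.

Such populations are modeled by **Mean-Field Games** [2]. Given a base drift $f$, an interaction cost $F$ and endpoint densities $\rho_0,\rho_T$, one seeks a value function $u$ and a population density $\rho$. In the variables $\Psi=e^{-u}$ and $\widehat\Psi=\rho e^{u}$, the equilibrium equations are

$$
\begin{cases}\partial_t\Psi=-f\cdot\nabla\Psi-\frac12\Delta\Psi+F\Psi,\\[2pt] \partial_t\widehat\Psi=-\nabla\cdot(f\widehat\Psi)+\frac12\Delta\widehat\Psi-F\widehat\Psi,\end{cases}
\qquad \Psi\widehat\Psi|_{t=0}=\rho_0,\quad \Psi\widehat\Psi|_{t=T}=\rho_T, \tag{1}
$$

where $f$ and $F$ depend on $\rho=\Psi\widehat\Psi$. We take the diffusion coefficient $\sigma$ to be one, which the scaling $x\mapsto x/\sigma$ permits.

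The main theorem of Liu et al. [1, Theorem 2] converts (1) into two FBSDE systems, provided that a solution $\Psi,\widehat\Psi\in C^{2,1}$ is given and $f,F$ are Lipschitz. Existence is not addressed there, and the recent stability analysis of Inoue et al. [3] also assumes it. Moreover, if $f$ is continuous, a positive $C^{2,1}$ solution forces $F$ to be continuous. The hypothesis therefore fails as soon as there is an obstacle.

Existence is known in other settings. Porretta [4], following Lions, treats monotone local couplings on the torus. Entropy minimization handles potential games [5] and cooperative mean-field bridges [6, 7]. Ren et al. [8] allow the terminal incentive to depend on the whole path. The closest result is that of Bayraktar, Ding and Horikawa [9], who obtain equilibria by applying Schauder's theorem to a Schrödinger bridge best response. We use that strategy too. They allow degenerate kinetic noise, which we do not. They require $F=0$, a Lipschitz drift with growth uniform in the measure, and a sub-Gaussian initial law.

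*Table 1: Comparison with the closest results.*

| | existence proved | discontinuous MF drift in the theorem | rough $F$ and $\log\rho$ in an existence theorem | FBSDEs in both directions |
|---|---|---|---|---|
| Liu et al. [1] | ✗ | ✗ | ✗ | given a $C^{2,1}$ solution |
| Bayraktar et al. [9] (kinetic) | ✓ | ✗ | ✗ | ✗ |
| **This work** | ✓ | ✓ | ✓ | ✓ |

Two difficulties arise. The cost $\log\rho$ is singular where the unknown density is small, and the FBSDEs contain $\nabla\cdot f$, which need not be a function. For the first, we show that a lower bound on $\rho$ involves only $\log^+\rho$, which the total mass controls. For the second, we use time reversal.

Our contributions are as follows.

- We solve (1) and both FBSDE systems for measurable coefficients and finite-entropy endpoints (Theorem 2). This also corrects a divergence term in the reversed system of [1].
- We characterize the solutions by one residual, and obtain uniqueness and an exact error identity for monotone games (Proposition 3).
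- We show that linear growth of the drift in the measure can destroy existence, and that the exponential moment in the error bound cannot be lowered (Proposition 4).

## 2 Preliminary on Path Measures

Let $X$ be the canonical process on $C([0,T];\mathbb R^d)$, with filtration $(\mathcal F_t)$, and let $\bar X_s=X_{T-s}$. Write $P_t$ for the marginal density of a path law $P$, $H$ for the KL divergence, and $\gamma_t$ for the density of $\mathcal N(0,tI)$. Put

$$\mathcal S=\mathbb R^d\times(0,T),\qquad m(\mu)=\int|x|^2\mu,\qquad \mathrm{Ent}(\mu)=\int\mu\log\mu .$$

Let $\mathcal D$ be the set of probability densities with $m<\infty$, with the $L^1$ metric. Unless stated otherwise, $\rho_0,\rho_T\in\mathcal D$ have finite entropy.

Let $R$ be the law of Brownian motion started from $\rho_0$, and define

$$\mathcal A=\{P:\ P_0=\rho_0,\ P_T=\rho_T,\ H(P|R)<\infty\}.$$

Let $\Pi$ be the law of a Brownian bridge with independent endpoints drawn from $\rho_0$ and $\rho_T$. Since $d\Pi/dR=\rho_T(X_T)/\gamma_T(X_T-X_0)$, we have $\Pi\in\mathcal A$, and $P\ll\Pi$ for all $P\in\mathcal A$. We call $P$ **full** if it is equivalent to $\Pi$.

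A law has **two-sided finite energy** if $X$ and $\bar X$, each in its own filtration, are Brownian motions with square-integrable drift. For such a law and a Borel field $g$ with $\mathbb E\int_0^T|g(X_t,t)|^2dt<\infty$, set

$$
I_{t_1,t_2}(g)=-\int_{t_1}^{t_2}g(X_t,t)\cdot dX_t-\int_{T-t_2}^{T-t_1}g(\bar X_s,T-s)\cdot d\bar X_s. \tag{2}
$$

This construction comes from [10, 11]. It extends the time integral of a divergence, as the following standard lemma records.

**Lemma 1.** *Suppose that $P_t(x)$ is locally bounded on $\mathcal S$, that $g\in L^2_{\rm loc}(\mathcal S)$, and that $\nabla\cdot g\in L^1_{\rm loc}(\mathcal S)$. Then $I_{t_1,t_2}(g)=\int_{t_1}^{t_2}\nabla\cdot g(X_t,t)\,dt$ for $0<t_1<t_2<T$.*

*Proof.* See Appendix A.2.2. ∎

From now on, the integral of $\nabla\cdot g$ over $t\in[t_1,t_2]$, or over $s\in[T-t_2,T-t_1]$, means (2).

## 3 Generalized SB-FBSDEs without Smoothness

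### 3.1 The class of mean-field interactions

We consider a drift $f(x,t,\mu)$ and a cost

$$F(x,t,\mu)=\lambda\log\mu(x)+G(x,t,\mu),\qquad\lambda\ge0.$$

Terms multiplied by $\lambda$ are omitted when $\lambda=0$. We make two assumptions.

**(A1)** The map $(t,\mu)\mapsto(f,G)(\cdot,t,\mu)$ is Borel from $[0,T]\times\mathcal D$ to $L^1_{\rm loc}(\mathbb R^d)$. For each $t$, it is continuous in $\mu$ on every set $\{m\le M\}$.

**(A2)** There is $K$, and for every $\varepsilon>0$ there is $C_\varepsilon$, such that

$$|f|^2+G^+\le K|x|^2+\varepsilon\, m(\mu)+C_\varepsilon,\qquad G^-\le\varepsilon\big(|x|^2+m(\mu)\big)+C_\varepsilon .$$

No continuity in $x$ or $t$ is required. The class includes bounded measurable interaction kernels of any strength, and bounded continuous functions of the local density $\mu(x)$.

### 3.2 Existence and stochastic representation

Below, a subscript $t$ means evaluation at $(X_t,t)$, and a subscript $s$ means evaluation at $(\bar X_s,T-s)$. The measure argument of $f$ and $F$ is the marginal at that time.

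**Theorem 2 (Generalized SB-FBSDEs with measurable coefficients).** *Assume (A1) and (A2). For any $d$, any $T>0$ and any $\rho_0,\rho_T\in\mathcal D$ of finite entropy, there are a full Markov law $P\in\mathcal A$ and functions $Y,\widehat Y$ with the following properties.*

*(i) On $\mathcal S$, the functions $Y,\widehat Y$ are continuous, with $Y\in W^{2,1}_{p,\rm loc}$ and $\nabla\widehat Y\in L^p_{\rm loc}$ for all $p<\infty$. The pair $\Psi=e^Y$, $\widehat\Psi=e^{\widehat Y}$ satisfies $\Psi\widehat\Psi=P_t$ and solves (1), the first equation a.e. and the second in distributions. For $t\in\{0,T\}$, we have $Y,\widehat Y\in L^1(\rho_t)$ and $Y+\widehat Y=\log\rho_t$, $\rho_t$-a.e.*

*(ii) With $Z=\nabla Y$ and $\widehat Z=\nabla\widehat Y$, we have $\mathbb E_P\int_0^T(|Z_t|^2+|\widehat Z_t|^2+|f_t|^2+|F_t|)\,dt<\infty$. On the closed interval $[0,T]$, for Brownian motions $W$ and $\bar W$,*

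$$
\begin{cases}
dX_t=(f_t+Z_t)\,dt+dW_t,\\
dY_t=\big(\frac12|Z_t|^2+F_t\big)dt+Z_t\cdot dW_t,\\
d\widehat Y_t=\big(\frac12|\widehat Z_t|^2+\nabla\cdot(\widehat Z_t-f_t)+\widehat Z_t\cdot Z_t-F_t\big)dt+\widehat Z_t\cdot dW_t,
\end{cases}\tag{3}
$$

$$
\begin{cases}
d\bar X_s=(-f_s+\widehat Z_s)\,ds+d\bar W_s,\\
dY_s=\big(\frac12|Z_s|^2+\nabla\cdot Z_s+Z_s\cdot\widehat Z_s-F_s\big)ds+Z_s\cdot d\bar W_s,\\
d\widehat Y_s=\big(\frac12|\widehat Z_s|^2+\nabla\cdot f_s+F_s\big)ds+\widehat Z_s\cdot d\bar W_s .
\end{cases}\tag{4}
$$

*Conversely, if two distributions with finite second moment are joined by a law of two-sided finite energy, both have finite entropy.*

*Proof.* See Appendix A.2.3. ∎

We call any full law in $\mathcal A$ satisfying (i) and (ii) an **equilibrium**.

**Remark on the reversed system.** By Lemma 1, for smooth solutions (3) is system (11) of [1]. System (12) of [1] differs from (4) by placing $\nabla\cdot f$ in the equation for $Y_s$. The two agree when $\nabla\cdot f=0$, and otherwise (4) is the correct one. For example, take $f=-x$, $F=0$ and $\rho_0=\rho_T=\mathcal N(0,I/2)$. Then $\Psi=1$, $\widehat\Psi=\rho_0$ solves (1), so $Y=0$ and $Z=0$. The equation in [1] would give $dY_s=\nabla\cdot f\,ds\ne0$.

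### 3.3 A converse and an error identity

Let $Q\in\mathcal A$ be full. Under $Q$ we can write $dX_t=(f(X_t,t,Q_t)+Z_t)dt+dW_t$, where $Z$ is adapted and square-integrable but need not be Markov. For $y_0\in L^1(\rho_0)$ and $y_T\in L^1(\rho_T)$, define

$$
\mathcal E=y_T(X_T)-y_0(X_0)-\int_0^T\Big(\tfrac12|Z_t|^2+F(X_t,t,Q_t)\Big)dt-\int_0^TZ_t\cdot dW_t,
$$

$$\mathcal L=\log\mathbb E_Qe^{\mathcal E}-\mathbb E_Q\mathcal E\in[0,\infty].$$

Thus $\mathcal E$ is the temporal-difference residual of the second equation in (3) over the whole horizon. When $\mathcal L<\infty$, let $Q^{\mathcal E}=e^{\mathcal E}Q/\mathbb E_Qe^{\mathcal E}$.

**Proposition 3.** *Assume (A1) and (A2).*

*(a) $Q$ is an equilibrium if and only if $\mathcal L=0$ for some $y_0,y_T$.*

*(b) Suppose $f$ does not depend on $\mu$. If $P$ is an equilibrium and $\mathcal L<\infty$, then*

$$
\mathcal L=H(Q|P)+H(P|Q^{\mathcal E})+\int_0^T\!\!\int\big(F(x,t,Q_t)-F(x,t,P_t)\big)(Q_t-P_t)\,dx\,dt. \tag{5}
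$$

*(c) Suppose in addition that $G$ is monotone, that is, $\int(G(\cdot,t,\mu)-G(\cdot,t,\nu))(\mu-\nu)\ge0$ for all $t,\mu,\nu$. Then the equilibrium $P$ is unique, and $H(Q|P)\le\mathcal L$.*

*Proof.* See Appendix A.2.4. ∎

Proposition 4 of [1] characterizes exact solutions by four losses. Part (a) needs only one, from which the Markov property, the regularity and all six equations follow. Identity (5) is a path-space form of the Lasry–Lions argument [2], and $\mathcal L$ is an exponential relative of the log-variance loss [12]. Unlike the Grönwall bounds for coefficient errors in [3], part (c) needs no small-gain condition.

## 4 Examples

### 4.1 Crowd navigation

The three navigation problems of [1] have constant drifts and Gaussian or Gaussian-mixture endpoints. Their costs combine an obstacle indicator, the term $\log\mu+1$, and convolution of $\mu$ with

$$\frac{2}{1+|x|^2}=2\int_0^\infty e^{-a}e^{-a|x|^2}da .$$

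This kernel is bounded, and it is positive definite because it is a mixture of Gaussians. Hence (A1), (A2) and monotonicity hold. Each problem has exactly one equilibrium, and Proposition 3(c) applies.

### 4.2 Opinion depolarization

Fix a Borel information signal $t\mapsto\xi_t\neq0$. For a.e. $x$, the polarizing drift of [1] is a constant multiple of

$$f(x,t,\mu)=\operatorname{sign}(x\cdot\xi_t)\frac{v(\mu)}{|v(\mu)|^{1/2}},\qquad v(\mu)=\int\operatorname{sign}(y\cdot\xi_t)\frac{y}{|y|^{1/2}}\,\mu(y)\,dy,$$

with $0/0=0$. Hölder's inequality gives $|f|^2\le m(\mu)^{1/4}$ and

$$|v(\mu)-v(\nu)|\le(m(\mu)+m(\nu))^{1/4}\|\mu-\nu\|_1^{3/4}.$$

So Theorem 2 applies, with the entropy cost, in every dimension. Here $\nabla\cdot f$ is a measure on a hyperplane, which (2) accounts for and pointwise differentiation misses.

### 4.3 Discussion

**Proposition 4 (Sharpness).**

*(a) Let $d=2$, $\omega>0$, $T=2\pi/\omega$ and $F=0$. Let $f=\omega\mathsf J\int y\,\mu(y)dy$, where $\mathsf J$ is rotation by $\pi/2$. If $\rho_0$ and $\rho_T$ have different means, there is no equilibrium.*

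*(b) Let $f=0$, $F=0$ and $\delta>0$, and let $P$ be the equilibrium. There are full Markov laws $Q^n\in\mathcal A$ with residuals $\mathcal E_n$ such that $\mathbb E_{Q^n}e^{\alpha|\mathcal E_n|}\to1$ for every $\alpha\in(0,1)$, while $\sup_A|Q^n(A)-P(A)|\ge1-\delta$.*

*Proof.* See Appendix A.2.5. ∎

The drift in (a) is Lipschitz and satisfies (A2) for $\varepsilon\ge\omega^2$. So the usual Lipschitz conditions do not ensure existence, and no fixed $\varepsilon>0$ suffices for all horizons. By (b), no polynomial moment of the residual can certify accuracy.

## 5 Conclusion and Limitation

The generalized SB-FBSDEs are solvable for measurable mean-field coefficients, including the benchmark coefficients of [1]. For monotone games, one residual controls the error.

The solutions are weak in the probabilistic sense, and the noise is constant and nondegenerate. Uniqueness is proved only under the hypotheses of Proposition 3(c). If a policy misses the target, that bound compares it with the equilibrium for the terminal law it actually reaches. We do not analyze time discretization, estimation of $\mathcal L$ from samples, or convergence of training.

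## References

[1] G.-H. Liu, T. Chen, O. So, E. Theodorou. Deep generalized Schrödinger bridge. NeurIPS, 2022.

[2] J.-M. Lasry, P.-L. Lions. Mean field games. *Jpn. J. Math.*, 2007.

[3] D. Inoue, D. Kalise, M. Laurière. Nonlocal mean field Schrödinger bridge with learned interactions. arXiv:2606.04265.

[4] A. Porretta. On the planning problem for the mean field games system. *Dyn. Games Appl.*, 2014.

[5] J.-D. Benamou, G. Carlier, S. Di Marino, L. Nenna. An entropy minimization approach to second-order variational mean-field games. arXiv:1807.09078.

[6] J. Backhoff, G. Conforti, I. Gentil, C. Léonard. The mean field Schrödinger problem: ergodic behavior, entropy estimates and functional inequalities. *Probab. Theory Relat. Fields*, 2020.

[7] C. Hernández, L. Tangpi. Propagation of chaos for mean field Schrödinger problems, arXiv:2304.09340; Optimal transportation under McKean-Vlasov dynamics, arXiv:2610.17626.

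[8] Z. Ren, X. Tan, N. Touzi, J. Yang. Entropic optimal planning for path-dependent mean field games. arXiv:2203.07019.

[9] E. Bayraktar, Z. Ding, H. Horikawa. Kinetic mean-field planning via Schrödinger bridges: existence, penalization, and consistency bounds. arXiv:2610.28924.

[10] H. Föllmer, P. Protter, A. Shiryaev. Quadratic covariation and an extension of Itô's formula. *Bernoulli*, 1995.

[11] I. L. Stoica. A probabilistic interpretation of the divergence and BSDE's. *Stochastic Process. Appl.*, 2003.

[12] N. Nüsken, L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. *Partial Differ. Equ. Appl.*, 2021.

[13] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[14] H. Föllmer. Time reversal on Wiener space. *Lecture Notes in Math.* 1158, 1986.

[15] C. Léonard. Girsanov theory under a finite entropy condition. *Séminaire de Probabilités XLIV*, 2012.

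[16] P. Cattiaux, G. Conforti, I. Gentil, C. Léonard. Time reversal of diffusion processes under a finite entropy condition. *Ann. Inst. H. Poincaré Probab. Stat.*, 2023.

[17] D. Aronson, J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Ration. Mech. Anal.*, 1967.

[18] O. Ladyzhenskaya, V. Solonnikov, N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

[19] N. Krylov. *Controlled Diffusion Processes*. Springer, 1980.

[20] V. Bogachev, N. Krylov, M. Röckner. On regularity of transition probabilities and invariant measures of singular diffusions under minimal conditions. *Comm. PDE*, 2001.

[21] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[22] L. Rüschendorf, W. Thomsen. Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.*, 1993.

## A Appendix

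### A.1 Review of the results used

**(F1) Girsanov theory [13, 14, 15].** Let $b$ be Borel with $|b|\le C(1+|x|)$. The equation $dX=b\,dt+dW$ has a unique weak solution from each $(x,t)$, with expectation denoted $\mathbb E^b_{x,t}$. These laws are Markov and are equivalent to the Wiener laws, with density $\exp(\int b\cdot dX-\frac12\int|b|^2)$.

Let $R^b$ be the solution started from $\rho_0$. A law $P$ with the same initial law has $H(P|R^b)<\infty$ if and only if $dX=(b+Z)dt+dW$ under $P$, with $Z$ adapted and square-integrable. In that case $H(P|R^b)=\frac12\mathbb E_P\int_0^T|Z|^2$, and $P$-a.s.

$$\log\frac{dP}{dR^b}\Big|_{\mathcal F_t}=\int_0^tZ\cdot dW+\frac12\int_0^t|Z|^2. \tag{6}$$

The same holds for any initial law and time interval.

**(F2) Time reversal [14, 16].** Let $P\in\mathcal A$ be Markov with drift $\beta(X_t,t)$, where $\rho_0\in\mathcal D$ has finite entropy. Then $P$ has two-sided finite energy, and the drift of $\bar X$ at time $T-t$ is $-\beta+\nabla\log P_t$.

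**(F3) Parabolic estimates [17], [18, Ch. IV], [19, §2.10].** Let $p>d+2$. On $B_r\times(0,T)$, consider

$$\partial_tw+\tfrac12\Delta w+b\cdot\nabla w=Uw,\qquad b\in L^\infty_{\rm loc},\quad U\in L^p_{\rm loc}. \tag{7}$$

Fix a point $(x_1,t_1)$ of this cylinder and $\mathcal C\Subset B_r\times(t_1,T)$. By Harnack's inequality and the interior $L^p$ estimate, nonnegative $W^{2,1}_{p,\rm loc}$ solutions satisfy

$$\|w\|_{W^{2,1}_p(\mathcal C)}\le Cw(x_1,t_1).$$

The constant depends on $b,U$ only through bounds on their local norms. For bounded $b,U$, the problem with zero lateral data and terminal datum in $C_c^\infty(B_r)$ has a $W^{2,1}_p$ solution. Itô's formula holds for $W^{2,1}_p$ functions under Wiener measure, and hence under any absolutely continuous law.

**(F4) Fokker–Planck regularity [20].** Suppose probability densities solve $\partial_t\rho=\frac12\Delta\rho-\nabla\cdot(\beta\rho)$ in distributions on $\mathcal S$, with $\beta$ locally bounded. Then $\rho$ has a continuous version, and $\nabla\rho\in L^p_{\rm loc}$ for all $p<\infty$.

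### A.2 Proofs

#### A.2.1 Preliminary

We use the elementary inequality

$$z\log z+az+e^{-a}\ge0\qquad(z\ge0,\ a\in\mathbb R). \tag{8}$$

**Lemma 5.** *Let $P\in\mathcal A$.*

*(a) If $|b|^2\le K|x|^2+k$ with $k\ge1$, then, with $C=C(d,T,K,\rho_0)$,*

$$H(P|R^b)\le C(k+H(P|R)),\qquad \sup_tm(P_t)+H(P|R)\le C(k+H(P|R^b)).$$

*(b) For $t>0$,*

$$-\varepsilon m(P_t)-C_\varepsilon\le\mathrm{Ent}(P_t)\le H(P|R)-\tfrac d2\log(2\pi t).$$

*Moreover, $P_t\log P_t\in L^1(\mathcal S)$.*

*(c) If $P^n\to P$ weakly in $\mathcal A$ and $\sup_nH(P^n|R)<\infty$, then $\int_0^T\|P^n_t-P_t\|_1dt\to0$.*

*Proof.* Let $\beta$ be the drift of $P$.

(a) By (F1), $\sup_tm(P_t)\le C(1+H(P|R))$. Applying (F1) to $Z=\beta-b$ gives the first bound. The second follows from Grönwall's lemma for $dX=(b+Z)dt+dW$ and from $|\beta|^2\le2|b|^2+2|Z|^2$.

(b) For the upper bound, use $H(P_t|R_t)\le H(P|R)$ and $R_t\le(2\pi t)^{-d/2}$. Inequality (8) with $a=\varepsilon|x|^2$ bounds the negative part of $P_t\log P_t$, which gives the other claims.

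(c) Compare $P$ with the law that follows $P$ until $t-h$ and is Brownian afterwards. The chain rule and Pinsker's inequality give $\|P_t-P_{t-h}*\gamma_h\|_1^2\le\mathbb E_P\int_{t-h}^t|\beta|^2$. Hence

$$\int_h^T\|P_t-P_{t-h}*\gamma_h\|_1^2\,dt\le2hH(P|R),$$

and the same holds for $P^n$. For fixed $h$, weak convergence and Scheffé's lemma give $P^n_{t-h}*\gamma_h\to P_{t-h}*\gamma_h$ in $L^1$. Let $n\to\infty$ and then $h\to0$. ∎

#### A.2.2 Proof of Lemma 1

For $g\in C_c^\infty(\mathcal S)$, the Riemann sums of (2) are

$$\sum_i\big(g(X_{r_{i+1}},r_{i+1})-g(X_{r_i},r_i)\big)\cdot(X_{r_{i+1}}-X_{r_i}).$$

They converge to the covariation, which is $\int\nabla\cdot g\,dt$.

For general $g$, take a cutoff $\chi\in C_c^\infty(\mathcal S)$ equal to one near $\overline{B_L}\times[t_1,t_2]$, and mollify $\chi g$. The fields converge in $L^2$ and their divergences in $L^1$. Since $P_t$ is locally bounded, both sides of the identity converge in probability. This proves the claim on the event that the path stays in $B_L$. Let $L\to\infty$. ∎

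#### A.2.3 Proof of Theorem 2

**Step 1: A fixed point.** For $Q\in\mathcal A$, choose Borel versions $b^Q(x,t)=f(x,t,Q_t)$ and $V^Q(x,t)=G(x,t,Q_t)$ that obey the growth bounds everywhere. Define

$$J_Q(P)=H(P|R^{b^Q})+\int_{\mathcal S}(V^Q+\lambda\log P_t)P_t .$$

This functional is finite on $\mathcal A$ by Lemma 5, and it is strictly convex. The set $\mathcal K_M=\{P\in\mathcal A:H(P|R)\le M\}$ is convex and weakly compact. Take $M\ge1+H(\Pi|R)$.

*Invariance.* Here $C$ is independent of $M$ and of $\varepsilon\le1$. If $Q\in\mathcal K_M$, then $m(Q_t)\le CM$. With $k=C\varepsilon M+C_\varepsilon\ge1$, (A2) gives

$$|b^Q|^2+(V^Q)^+\le K|x|^2+k,\qquad(V^Q)^-\le\varepsilon|x|^2+k. \tag{9}$$

Take $C_\varepsilon$ at least as large as in Lemma 5(b). That lemma then yields

$$J_Q(\Pi)\le Ck,\qquad J_Q(P)\ge(1-C\varepsilon)H(P|R^{b^Q})-Ck .$$

For small $\varepsilon$, the inequality $J_Q(P)\le J_Q(\Pi)$ therefore implies $H(P|R)\le C(\varepsilon M+C_\varepsilon)$. Fix $\varepsilon$ small and then $M$ large, so that this bound is at most $M$.

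*Continuity.* We claim that if $Q^n\to Q$ and $P^n\to P$ in $\mathcal K_M$, then

$$J_{Q^n}(P)\to J_Q(P),\qquad\liminf_n J_{Q^n}(P^n)\ge J_Q(P). \tag{10}$$

It suffices to argue along subsequences. By Lemma 5(c), (A1) and (9), we may assume that $b^{Q^n}\to b^Q$, $V^{Q^n}\to V^Q$ and $P^n_t(x)\to P_t(x)$ a.e. on $\mathcal S$. The first claim follows from (F1) and dominated convergence.

For the same reason, $H(R^{b^Q}|R^{b^{Q^n}})\to0$, so the reference laws converge in total variation. Joint lower semicontinuity of $H$ then handles the first term of $J$. For the second term, (8) and (A2) show that for any $\tau>0$ and a suitable $C'_\tau$,

$$\big(V^{Q^n}+\lambda\log P^n_t+(1+\lambda)\tau|x|^2+C'_\tau\big)P^n_t+\lambda e^{-\tau|x|^2}\ge0 .$$

Apply Fatou's lemma, and let $\tau\to0$ using the uniform second-moment bound. This proves (10).

It follows that $J_Q$ has a unique minimizer $\Gamma(Q)$ over $\mathcal A$, and that $\Gamma(Q)\in\mathcal K_M$. By (10), every limit point of $\Gamma(Q^n)$ minimizes $J_Q$, so $\Gamma$ is continuous. The Schauder–Tychonoff theorem gives a law $P$ such that

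$$P\text{ minimizes }J_P\text{ over }\mathcal A. \tag{11}$$

Steps 2–6 apply to **any** law satisfying (11). Write $\rho_t=P_t$, $b=b^P$, $U=V^P+\lambda\log\rho$ and $D=dP/dR^b$. Time integrals of $U$ are taken along $X$.

**Step 2: Endpoint potentials.** This step adapts the projection argument of [21, 22]. Put $\Lambda=\log D+\int_0^TU$. For $Q\in\mathcal A$ and $0<\tau\le1$,

$$\tau^{-1}\big[J_P(P+\tau(Q-P))-J_P(P)\big]\ge0 .$$

The difference quotient of $z\log z$ from $u$ towards $v$ is at most $v\log v-u\log u$, and it decreases to $(v-u)(1+\log u)$ as $\tau\downarrow0$. By monotone convergence, each entropy term above has a limit in $[-\infty,\infty)$. The linear term is finite and the sum is nonnegative, so all the limits are finite. Thus

$$\mathbb E_Q\Big[|\log D|+\int_0^T|U|\Big]<\infty,\qquad\mathbb E_Q\Lambda\ge\mathbb E_P\Lambda. \tag{12}$$

Taking $Q=\Pi$ shows that $P$ is full. In particular $\rho>0$ a.e. on $\mathcal S$, and we choose a positive finite Borel version.

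Suppose $|\zeta|\le1$ and $\mathbb E_P[\zeta|X_0]=\mathbb E_P[\zeta|X_T]=0$. Then $(1\pm\zeta)P\in\mathcal A$, so (12) gives $\mathbb E_P[\zeta\Lambda]=0$. By Hahn–Banach, $\Lambda$ is an $L^1(P)$ limit of functions $c_n(X_T)-a_n(X_0)$. A subsequence converges $P$-a.s., and hence $\Pi$-a.s.

Therefore $c_n(y)-a_n(x)$ converges for $\rho_0\otimes\rho_T$-a.e. $(x,y)$. Choose $x_*$ for which it converges for $\rho_T$-a.e. $y$, and subtract $a_n(x_*)$ from both functions. They then converge separately, to limits $y_T$ and $y_0$. Since $\Lambda\in L^1(\Pi)$, Fubini's theorem gives $y_0\in L^1(\rho_0)$ and $y_T\in L^1(\rho_T)$. With $\psi=e^{y_T}1_{\{\rho_T>0\}}$, we obtain

$$D=e^{-y_0(X_0)}\,e^{-\int_0^TU}\,\psi(X_T)\qquad R^b\text{-a.s.} \tag{13}$$

Here and below, such products are zero when $\psi(X_T)=0$. At each time, (13) is a function of the past times a function of the future. So $P$ is Markov.

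**Step 3: A lower bound on the density.** If a random vector $\Xi$ has density at most $N$, Jensen's inequality gives

$$\mathbb E\log^+\rho_r(\Xi)\le\log(1+\mathbb E\rho_r(\Xi))\le\log(1+N). \tag{14}$$

Hence $\int_t^TU^+<\infty$ a.s. under the Wiener law from any $(x,t)$. By equivalence, this also holds with drift $b$. We may thus define

$$\Psi(x,t)=\mathbb E^b_{x,t}\big[e^{-\int_t^TU}\psi(X_T)\big]\in[0,\infty].$$

For $0<t<T$, the laws $\Pi$ and $R^b$ are equivalent on $\mathcal F_t$. So $\int_0^t|U|<\infty$ $R^b$-a.s., by (12). Conditioning (13) gives

$$\frac{dP}{dR^b}\Big|_{\mathcal F_t}=e^{-y_0(X_0)-\int_0^tU}\,\Psi(X_t,t). \tag{15}$$

In particular $\Psi(\cdot,t)<\infty$ a.e., for every $t\in(0,T)$.

We claim that for all $L,\delta>0$ there is $\eta>0$ such that

$$\mathbb E^b_{x,t_1}\big[e^{-\int_{t_1}^{t_2}U^+}1_A(X_{t_2})\big]\ge\eta|A| \tag{16}$$

whenever $|x|\le L$, $A\subset B_L$ is Borel, and $t_1,t_2\in[0,T]$ satisfy $t_2-t_1\ge\delta$.

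Assume $|A|>0$. Let $\mathbb B$ be the law of a Brownian bridge on $[t_1,t_2]$ from $x$ to a uniform point of $A$. By (F1), the left side of (16) equals $|A|\,\mathbb E_{\mathbb B}e^\Theta$, where

$$\Theta=\log\gamma_{t_2-t_1}(X_{t_2}-x)+\int_{t_1}^{t_2}b\cdot dX-\int_{t_1}^{t_2}\big(\tfrac12|b|^2+U^+\big).$$

The terms of $\Theta$ are bounded in $L^1(\mathbb B)$, uniformly in $x,A,t_1,t_2$:

- The Gaussian term is bounded. The second moments of $X$ are bounded, which controls $|b|^2$ and $(V^P)^+$.
- The drift under $\mathbb B$ is $\theta_r=\mathbb E_{\mathbb B}[X_{t_2}-X_r|\mathcal F_r]/(t_2-r)$, and $\mathbb E_{\mathbb B}|\theta_r|^2\le C/(t_2-r)$. So $\mathbb E_{\mathbb B}|b\cdot\theta_r|\le C(t_2-r)^{-1/2}$, which is integrable. The martingale part of $\int b\cdot dX$ is bounded in $L^2$.
- The density of $X_r$ is at most $N_r=\big(2\pi(r-t_1)(t_2-r)/(t_2-t_1)\big)^{-d/2}$. Since $\int_{t_1}^{t_2}\log(1+N_r)\,dr\le C$, inequality (14) controls $\log^+\rho$.

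Jensen's inequality now proves (16).

Applying (16) on $[t,T]$ gives $\Psi\ge\eta\int_{B_L}\psi$ on $B_L\times(0,T-\delta]$. Insert this into (15) and apply (16) on $[0,t]$. For $\delta\le t\le T-\delta$ and $A\subset B_L$, we get

$$P(X_t\in A)\ge\eta^2|A|\int_{B_L}\psi\,\int_{B_L}e^{-y_0}\rho_0 .$$

Both integrals are positive for large $L$. So $\Psi$ and $\rho$ are locally bounded away from zero on $\mathcal S$, the latter a.e. Since $(\log^+\rho)^p\le C_p\rho$, we conclude that $U\in L^p_{\rm loc}(\mathcal S)$ for every $p<\infty$.

**Step 4: Regularity of $\Psi$.** Fact (F3) gives the following closure property. Let $w_n\ge0$ solve (7) with potentials $U_n$, on cylinders exhausting $\mathcal S$. Suppose that $|U_n|\le|U|$, that $U_n\to U'$ a.e., and that $w_n\to w$ pointwise. Suppose also that $w$ is finite at points with arbitrarily small time coordinate. Then $(w_n)$ is locally bounded in $W^{2,1}_p$, so it converges locally uniformly and weakly in $W^{2,1}_p$. Hence $w$ solves (7) with potential $U'$.

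We apply this four times to functions of the form $\mathbb E^b_{x,t}[e^{-\int_t^TU'}\psi'(X_T)]$.

1. Let $U'=(U\vee-j)\wedge l$ and $0\le\psi'\in C_c^\infty$. By Itô's formula, the Dirichlet solution in $B_n$ is this expectation restricted to paths staying in $B_n$. Let $n\to\infty$.
2. Pass to $\psi'=\psi\wedge j$ by bounded a.e. approximation. This is allowed because $X_T$ has a density.
3. Let $l\to\infty$, by dominated convergence.
4. Let $j\to\infty$, by monotone convergence.

The first three limits are bounded functions. The last is $\Psi$, which is finite a.e. at each time. Therefore $\Psi$ is continuous and positive, belongs to $W^{2,1}_{p,\rm loc}$ for all $p<\infty$, and solves the first equation of (1).

**Step 5: The forward equations.** Set $Y=\log\Psi$ on $\mathcal S$, $Y(\cdot,0)=y_0$ and $Y(\cdot,T)=y_T$. Let $Z$ be the control of $P$ given by (F1). Comparing (6) with (13) and (15) gives

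$$Y(X_t,t)=y_0(X_0)+\int_0^t\big(\tfrac12|Z|^2+U\big)+\int_0^tZ\cdot dW,\qquad0\le t\le T. \tag{17}$$

By continuity on $(0,T)$, this holds for all $t$ simultaneously. Itô's formula identifies the martingale part, so $Z_t=\nabla Y(X_t,t)$. This proves the first two equations of (3).

The drift $\beta=b+\nabla Y$ is locally bounded on $\mathcal S$, by Sobolev embedding. By (F4) and Step 3, $\rho$ is continuous and positive, with $\nabla\rho\in L^p_{\rm loc}$. This version equals $P_t$ for every $t\in(0,T)$, by weak continuity of the marginals.

Define $\widehat Y=\log\rho-Y$, including at the endpoints. It has the regularity and integrability stated in (i). For $\varphi\in C_c^\infty(\mathcal S)$, equation (7) gives

$$\big(\partial_t+\tfrac12\Delta+\beta\cdot\nabla\big)\frac\varphi\Psi=\frac1\Psi\big(\partial_t+\tfrac12\Delta+b\cdot\nabla-U\big)\varphi .$$

By approximation, $\varphi/\Psi\in W^{2,1}_p$ is an admissible test function in the Fokker–Planck equation. Testing with it gives the second equation of (1) for $\widehat\Psi=\rho/\Psi$. This proves (i).

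**Step 6: The remaining equations.** By (F2), the reversed drift is square-integrable and equals

$$\bar\beta=-\beta+\nabla\log\rho=-b+\widehat Z .$$

This is the first equation of (4). Together with (9) and (12), it gives the integrability in (ii).

Fix $0\le t_1<t_2\le T$. All integrals below are over this interval or its reversal, $I=I_{t_1,t_2}$, and $[\,\cdot\,]$ denotes the increment from $t_1$ to $t_2$ along $X$. Since $\beta+\bar\beta=Z+\widehat Z$, definition (2) reads

$$\int g\cdot dW+\int g\cdot d\bar W+I(g)+\int g\cdot(Z+\widehat Z)=0. \tag{18}$$

Wiener measure started from Lebesgue measure is invariant under time reversal. We compute the log-density of the law of $X|_{[t_1,t_2]}$ with respect to it by (6), once in each direction. This is legitimate because both drifts depend only on the current state and time. We obtain

$$\log\rho_{t_1}(X_{t_1})+\int\beta\cdot dW+\tfrac12\int|\beta|^2=\log\rho_{t_2}(X_{t_2})+\int\bar\beta\cdot d\bar W+\tfrac12\int|\bar\beta|^2 .$$

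By (18) with $g=\bar\beta$, this becomes

$$[\log\rho]=\tfrac12\int|Z+\widehat Z|^2+I(\widehat Z-b)+\int(Z+\widehat Z)\cdot dW .$$

Subtracting (17) gives the third equation of (3):

$$[\widehat Y]=\int\big(\tfrac12|\widehat Z|^2+Z\cdot\widehat Z-U\big)+I(\widehat Z-b)+\int\widehat Z\cdot dW. \tag{19}$$

Now use (18) with $g=Z$ in (17), and with $g=\widehat Z$ in (19). This yields

$$-[Y]=\int\big(\tfrac12|Z|^2+Z\cdot\widehat Z-U\big)+I(Z)+\int Z\cdot d\bar W,$$

$$-[\widehat Y]=\int\big(\tfrac12|\widehat Z|^2+U\big)+I(b)+\int\widehat Z\cdot d\bar W .$$

These are the last two equations of (4). As with (17), they hold for all times simultaneously. This proves (ii).

**Necessity of finite entropy.** By (F1), a law with square-integrable forward drift has finite entropy relative to the Wiener law with the same initial distribution. The proof of Lemma 5(b) then shows that its terminal law has a density of finite entropy. Apply the same argument to $\bar X$. ∎

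#### A.2.4 Proof of Proposition 3

Suppose $\mathcal L<\infty$. Let $q=dQ^{\mathcal E}/dR^{b^Q}$, and let $P'\in\mathcal A$ be arbitrary. By (6),

$$\log q+\int_0^T(V^Q+\lambda\log Q_t)(X_t,t)\,dt=y_T(X_T)-y_0(X_0)-\log\mathbb E_Qe^{\mathcal E}. \tag{20}$$

This holds $Q$-a.s., and hence $P'$-a.s., because $Q$ is full.

The inequality $u\log^+v\le u\log^+u+v$ and Lemma 5 show that $\log^+q$ and $\int\log^+Q_t(X_t)\,dt$ are $P'$-integrable. So are $\int|V^Q|$ and the right side of (20). Hence the negative parts on the left are integrable as well.

The $P'$-expectation of the right side of (20) does not depend on $P'$. Subtracting it from $J_Q(P')$ gives

$$J_Q(P')=H(P'|Q^{\mathcal E})+\lambda\int_0^TH(P'_t|Q_t)\,dt+\text{const}.$$

Since $H(Q|Q^{\mathcal E})=\mathcal L$, we conclude that

$$J_Q(P')-J_Q(Q)=H(P'|Q^{\mathcal E})+\lambda\int_0^TH(P'_t|Q_t)\,dt-\mathcal L. \tag{21}$$

(a) If $\mathcal L=0$, then (21) shows that $Q$ satisfies (11). By Steps 2–6, it is an equilibrium. Conversely, an equilibrium has $\mathcal E=0$ for $y_0=Y(\cdot,0)$ and $y_T=Y(\cdot,T)$.

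(b) Apply (21) with $P'=P$. Apply it again with the roles of $P$ and $Q$ exchanged, using the zero residual of $P$. Add the two identities. Since $b^P=b^Q$, the left sides sum to $-\int_{\mathcal S}(V^Q-V^P)(Q_t-P_t)$. The right sides sum to

$$H(P|Q^{\mathcal E})+H(Q|P)+\lambda\int_{\mathcal S}(\log Q_t-\log P_t)(Q_t-P_t)-\mathcal L .$$

Rearranging gives (5).

(c) Under monotonicity, every term on the right of (5) is nonnegative, so $H(Q|P)\le\mathcal L$. A second equilibrium has $\mathcal L=0$, and therefore equals $P$. ∎

#### A.2.5 Proof of Proposition 4

(a) Suppose $P$ is an equilibrium. Put $a(t)=\mathbb E_PX_t$ and $b(t)=\omega\mathsf Ja(t)$. By (3), (6) and fullness, $dP/dR^b$ is a function of $(X_0,X_T)$. Under $P$, the process $X_t-\int_0^tb$ is therefore a Brownian bridge given its endpoints, and its mean is affine in $t$.

Thus $\dot a=\omega\mathsf Ja+v$ for a constant vector $v$. Since $\omega T=2\pi$,

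$$a(T)=e^{\omega T\mathsf J}a(0)+\int_0^Te^{\omega t\mathsf J}v\,dt=a(0).$$

This contradicts the assumption on the means.

(b) Choose $L$ so that the open set $A=\{|X_{T/2}|<L\}$ has $P(A)>1-\delta$. Let $Q^n$ minimize $H(Q|R)+nQ(A)$ over $\mathcal A$. A minimizer exists by compactness and lower semicontinuity.

Step 2, with $n1_A$ in place of $\int_0^TU$, shows that $Q^n$ is full and that

$$\frac{dQ^n}{dR}=e^{y^n_T(X_T)-y^n_0(X_0)-n1_A}\,1_{\{\rho_T(X_T)>0\}}$$

for some $y^n_0\in L^1(\rho_0)$ and $y^n_T\in L^1(\rho_T)$. So $Q^n$ is Markov, and (6) gives $\mathcal E_n=n1_A$.

Under $R$, given the endpoints, $X_{T/2}$ is Gaussian with covariance $(T/4)I$. Whatever its mean, it lies outside $B_L$ with probability at least some fixed $\eta>0$. Hence $Q^n(A)\le e^{-n}/\eta$, and for $0<\alpha<1$,

$$1\le\mathbb E_{Q^n}e^{\alpha|\mathcal E_n|}\le1+e^{-(1-\alpha)n}/\eta\longrightarrow1 .$$

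On the other hand, $P(A)-Q^n(A)\ge1-\delta$ for all large $n$. Discarding finitely many terms completes the proof. ∎
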